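# Approximate Tracking Implies Exact Linearization by Continuous Outputs for Input-Constrained Accessible Systems of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when an input-constrained plant has an output that can be made to obey a given constrained linear model exactly. The plant is smooth and control-affine, has at least three states, satisfies the Lie algebra rank condition, and has a compact convex input set with nonempty interior. The model is stabilizable and has compact constraints. We prove that if some causal controller makes a proper continuous output follow the model within $\varepsilon$, then a continuous function of the plant's state follows it exactly, under tightened model constraints. This function can be chosen within any prescribed distance greater than $2\varepsilon$ of the given output, and a converse holds. For the two-input kinematic car, on any compact workspace, a continuous output within $\varepsilon$ of the whole four-dimensional state obeys four independent integrators, with the input bounds and the steering stop respected. The admissible virtual inputs fill a ball with radius of order $\varepsilon^2$, and this order is optimal. These are existence results, and the car's output is necessarily nowhere differentiable inside the workspace.

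## I. INTRODUCTION

Model Predictive Control (MPC) of a vehicle usually requires a choice between nonconvex optimization and inexact predictions. Feedback Linearization (FL) avoids this choice whenever some output obeys a linear model with convex constraints. Tiriolo and Lucia [1] develop this approach for the kinematic car. They linearize the motion of a point placed ahead of the front axle [2], find a disc of velocities available to it in every configuration, and obtain a quadratic program.

Only two of the car's four states are predicted in this way. Heading and steering form the internal dynamics, whose stability depends on the reference [3], and the optimizer does not enforce the steering stop. No other smooth output gives more, since a driftless plant with $m$ inputs supports at most $m$ integrators (see [4] for wheeled robots). For plants with drift, smooth linearization requires nongeneric involutivity conditions [5]. Baratchart and Pomet [6] proved that, at regular points, linearization by homeomorphisms requires the same conditions. The positive result in [7] uses transformations that depend on the whole input signal.

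On the other hand, many plants can follow a linear model approximately. Approximate simulation [8] and reachability-based tracking [9] run the model inside the controller and bound its distance from the plant. Transverse functions [10] give a freely controllable variable close to the state of a nonholonomic system, by adding states to the controller. In these methods, the predicted variable is not a function of the plant's state.

This paper shows that, with continuous outputs and at least three states, exact linearization reaches as far as approximate tracking, up to a factor of two in the error and a tightening of the constraints. The inspiration is topological. Following Anderson [11], Keldysh and Wilson, Walsh [12], [13] showed that broad classes of maps on manifolds of dimension at least three can be changed into open maps. The idea of threading thin curves through the domain at successively finer scales comes from that work. Those theorems impose no condition on the velocity of lifted paths. Here every lift must solve an underactuated differential equation, possibly with drift, with bounded inputs and on a prescribed schedule.

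### A. Paper's Contribution and Organization

For smooth control-affine plants with at least three states, under Assumptions 1 and 2 below, the contributions are the following.

- Causal tracking of a constrained linear model within $\varepsilon$ is shown to imply exact linearization by a continuous output with offset at most $2\rho$, for any $\rho>\varepsilon$. The model's constraints are tightened in proportion to $\rho$, and the plant's input set is unchanged. A converse is also proved (Theorem 1).
- Every bracket-generating driftless plant whose input set contains zero in its interior is shown to have, on compact sets, a linearizing output arbitrarily close to its full state (Theorem 2). For the car, this gives a quadratic MPC with exact predictions that enforces the steering stop (Corollary 1).
- Every plant with a controllable linear approximation is shown to reproduce that approximation exactly on a small ball of radius $\delta$, through an output within $O(\delta^2)$ of the state (Theorem 3).
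- The lack of differentiability, the order of the car's input radius, and the restriction on the dimension are shown to be unavoidable (Proposition 2).

Section II states the problem and Section III solves it. Section IV gives the applications, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B$, and sums of sets are Minkowski sums. We write $O\Subset\Omega$ if $\overline O$ is a compact subset of $\Omega$. A continuous map is *proper* if preimages of compact sets are compact. Bounded continuous perturbations preserve properness.

### A. Plant and vehicle modeling

Consider the plant

$$\dot q=f(q,u)=g_0(q)+\sum_{i=1}^m u_ig_i(q),\qquad q\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$

with a physical output $h_0:\mathbb R^n\to\mathbb R^p$. A *trajectory* is a solution of (1) on a compact interval, for a measurable input with values in $\mathcal U$.

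**Assumption 1.** The dimension is $n\ge3$. The fields $g_0,\dots,g_m$ are smooth, and the Lie algebra they generate has rank $n$ everywhere. The set $\mathcal U$ is compact and convex with nonempty interior. The map $h_0$ is continuous and proper.

The main example is the car of [1], with $q=(x,y,\theta,\varphi)$, $h_0(q)=q$, and

$$\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad \dot\theta=\frac vl\tan\varphi,\quad \dot\varphi=\omega,\qquad |v|\le\bar v,\quad|\omega|\le\bar\omega.\tag{2}$$

The heading is treated as a real number, and the steering stop is $|\varphi|\le\bar\varphi<\pi/2$. Beyond the stop, we replace $\tan$ by a smooth extension with positive derivative on $\mathbb R$. Then $[g_1,g_2]$ and $[g_1,[g_1,g_2]]$ are nonzero multiples of $\partial_\theta$ and $-\sin\theta\,\partial_x+\cos\theta\,\partial_y$, so Assumption 1 holds.

### B. Problem's statement

For compact sets $D,Z\subset\mathbb R^p$, let $\mathcal M(D,Z)$ be the model

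$$\dot z-Az\in D,\qquad z\in Z.\tag{3}$$

Its absolutely continuous solutions on intervals $[0,t_1]$ are called *plans*. The model $\dot z=Az+Bw$, $w\in W$, $z\in Z$ is $\mathcal M(BW,Z)$.

**Assumption 2.** There are a gain $K$ and $\lambda>0$ such that $\langle e,(A+BK)e\rangle\le-\lambda|e|^2$ for all $e$.

Every stabilizable pair satisfies this in suitable linear coordinates.

**Definition 1.** A set $R\subset\mathbb R^n\times\mathbb R^p$ is *invariant* for a model if, for every $(q,z_0)\in R$ and every plan $z$ from $z_0$, some trajectory $\gamma$ from $q$ satisfies $(\gamma(t),z(t))\in R$ throughout the plan.

**Definition 2.** An *$\varepsilon$-tracker about $h$* is an invariant set that contains the graph of $h$ and on which $|z-h(q)|\le\varepsilon$.

**Definition 3.** A *linearizing output* is a continuous map $h:\mathbb R^n\to\mathbb R^p$ whose graph is invariant. Thus, from every $q$, every plan starting at $h(q)$ is realized exactly as $h(\gamma(t))$.

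**Remark 1.** Suppose that a causal controller keeps $|z(t)-h(q(t))|\le\varepsilon$ for every initial state and every plan with $z(0)=h(q(0))$. It may be discontinuous and have arbitrary memory. The pairs it visits, together with the graph of $h$, form an $\varepsilon$-tracker, because any plan from a visited pair extends the plan that led there.

**Remark 2.** With a linearizing output, the input over a sampling period can be chosen from the current state and the current virtual input $w$ alone. The sampled linear model then predicts $h(q)$ without error.

**Problem 1.** Determine when a constrained linear model admits a linearizing output $h$ with small offset $\sup_q|h(q)-h_0(q)|$.

## III. PROPOSED SOLUTION

The solution repeatedly replaces a tracker by a much thinner one, centered on a nearby output. Sections III-A and III-B show that small changes of a trajectory can make a function of the state follow a prescribed signal. Section III-C turns a tracker into a tube, and Section III-D takes the position within that tube as the signal. The limit is taken in Section III-E.

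The hypotheses and conclusions of Theorem 1 below involve only trajectories in a fixed compact set. We may therefore multiply all fields by a smooth positive function that equals one on this set and decays fast enough. This preserves Assumption 1. Accordingly, in this section $|f|\le L$ and $f$ is $L$-Lipschitz in $q$.

Two classical facts will be used.

- **(F1)** [14] For every $a$, there are $n$ constant inputs and arbitrarily small positive durations at which the endpoint of their concatenation from $a$ has rank $n$ as a function of the durations. The same holds for $-f$.
- **(F2)** [15] The trajectories from a given point on a given compact interval form a compact set in the uniform norm.

### A. Steering Around Curves

A *wire* is a finite union of points and images of trajectories. For an open set $\Omega$ and $a,b\in\Omega$, let $\vartheta_\Omega(a,b)\in[0,\infty]$ be the infimum of the durations of trajectories in $\Omega$ from $a$ to $b$.

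Let $\ell_\Omega\ge\vartheta_\Omega$ be the upper semicontinuous envelope of $\vartheta_\Omega$. Thus $\ell_\Omega(a,b)<\sigma$ is an open condition on $(a,b)$, and it persists when $\Omega$ grows. For a set $E$, put $\ell_\Omega(a,E)=\inf_{b\in E\cap\Omega}\ell_\Omega(a,b)$.

**Lemma 1.** *Let $\Omega$ be open, $\Gamma$ a wire and $\sigma>0$.*

*(a) For every $a\in\Omega$ there are $b,c\in\Omega$ with $\ell_\Omega(a,b)<\sigma$ and $\ell_\Omega(c,a)<\sigma$.*

*(b) $\ell_\Omega(a,c)$ is at most each of $\vartheta_\Omega(a,b)+\ell_\Omega(b,c)$ and $\ell_\Omega(a,b)+\vartheta_\Omega(b,c)$.*

*(c) For a fixed input on a compact interval, the initial states whose trajectories meet $\Gamma$ form a null set. In particular, $\Gamma$ is nowhere dense.*

*(d) Let $\ell_\Omega(a,b)<\sigma$, and let $O\subset\Omega$ be open and contain $a,b$. There are $a',b'\in O$ and a trajectory in $\Omega\setminus\Gamma$ from $a'$ to $b'$ whose duration $t$ satisfies*
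$$\ell_O(a,a')+t+\ell_O(b',b)<\sigma.$$

*(e) If $\ell_\Omega(a,b)<\sigma$, then $\ell_O(a,b)<\sigma$ for some open $O\Subset\Omega$. If moreover $a,b\notin\Gamma$, then $\ell_{\Omega\setminus\Gamma}(a,b)<\sigma$.*

*Proof.* (a) Let $b$ be an endpoint given by (F1). By the implicit function theorem, every pair near $(a,b)$ is joined by the same inputs with nearby durations. Reversing time gives $c$.

(b) A fixed input defines a homeomorphism from initial to final states, and trajectories near one contained in $\Omega$ are also contained in $\Omega$. Concatenation gives both bounds.

(c) Let $\phi_t$ be the flow of the input, and let $\gamma$ parametrize one curve of $\Gamma$. The corresponding initial states form the image of a rectangle under the Lipschitz map $(t,s)\mapsto\phi_t^{-1}(\gamma(s))$. This image is null because $n\ge3$.

(d) Choose $\sigma'$ with $\ell_\Omega(a,b)<\sigma'<\sigma$. By (a), choose $a',b'$ with $\ell_O(a,a')$ and $\ell_O(b',b)$ below $(\sigma-\sigma')/2$. Speeds are bounded, so these points can be taken close enough to $a,b$ that $\vartheta_\Omega(a',b')<\sigma'$. Fix an input joining them in $\Omega$ in time less than $\sigma'$. By (c), an arbitrarily small change of $a'$, with the resulting change of $b'$, makes the trajectory miss $\Gamma$. All the other conditions are open.

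(e) For the first claim, apply (d) with $O$ a union of two small balls, add to $O$ a small neighborhood of the connecting trajectory, and use (b). For the second, apply (d) and (b) with $O=\Omega\setminus\Gamma$. ∎

### B. Encoding a Signal in the State

**Proposition 1.** *Let $\mathcal Q\subset\mathbb R^n$ be compact, $\mathcal C\subset\mathbb R^p$ a closed coordinate cube, and $T,\delta>0$. Let $\mathcal S$ be an equicontinuous family of maps $[0,T]\to\mathcal C$. There is a continuous $\tau:\mathbb R^n\to\mathcal C$ with the following property.*

*For every trajectory $\bar\gamma$ on $[0,T]$ from a point $q\in\mathcal Q$, and every $s\in\mathcal S$ with $s(0)=\tau(q)$, some trajectory $\gamma$ from $q$ satisfies*
$$|\gamma(t)-\bar\gamma(t)|\le\delta,\qquad|\tau(\gamma(t))-s(t)|\le\delta,\qquad t\in[0,T].\tag{4}$$

*Proof.* It suffices to treat $p=1$. Indeed, take $\tau^1$ for the first components of $\mathcal S$, with tolerance $\delta/4$. Choose $\delta'\le\delta/4$ so that $\tau^1$ changes by at most $\delta/4$ between points of $\mathcal Q+LT\mathbb B$ at distance at most $\delta'$. By induction, take $\tau'$ for the other components, with tolerance $\delta'$. Apply the property of $\tau^1$ to $\bar\gamma$, and then that of $\tau'$ to the resulting trajectory. This proves (4) for $(\tau^1,\tau')$.

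For $p=1$, rescale $\mathcal C$ to $[0,N]$, with the integer $N\ge2$ so large that the second bound in (4) follows from $|\tau\circ\gamma-s|\le4$. Choose an integer $I$ such that every $s\in\mathcal S$ varies by less than one on intervals of length $T/I$, and put $t_i=iT/I$. Choose $\bar\sigma>0$ with

$$2\bar\sigma\le T/I,\qquad L\bar\sigma(1+e^{LT})\le\delta/2.\tag{5}$$

Set $\sigma=2^{-N-1}\bar\sigma$ and $X=\mathbb R^n\setminus(\mathcal Q+L\bar\sigma\mathbb B)$. The open set $X$ cannot be reached from $\mathcal Q$ in time $\bar\sigma$.

*Step 1: entrances.* By Lemma 1(a), each point of the compact set $\mathbb R^n\setminus X$ has a neighborhood $O$ such that $\ell_{\mathbb R^n}<\sigma$ on $O\times O'$ for some nonempty open $O'$. Take a finite subcover and choose $N+1$ points in each $O'$, all distinct. This gives disjoint finite sets $E_0,\dots,E_N$ with

$$\ell_{\mathbb R^n}(a,E_k\cup X)<\sigma\qquad\text{for all }a\in\mathbb R^n,\quad 0\le k\le N.\tag{6}$$

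For $a\in X$, (6) follows from Lemma 1(a) applied in $X$.

*Step 2: roads.* An *itinerary* is a sequence $j_1,\dots,j_I$ in $\{0,\dots,N\}$ with $|j_{i+1}-j_i|\le1$. For each $j$ and each $b\in E_j$, use (F2) to choose a finite $\delta/4$-net of the trajectories from $b$ on $[0,T]$.

For each member $\chi$ of this net and each itinerary with $j_1=j$, we construct a trajectory from $b$, called a *road*. It has $I$ pieces. Piece $i$ consists of a short preliminary move followed by the input that $\chi$ uses on $[t_{i-1},t_i]$.

Start with $H_k=E_k$. Build the finitely many roads one after another, adding piece $i$ to $H_{j_i}$, while maintaining

$$H_k\cap H_{k'}=\emptyset\qquad\text{whenever }|k-k'|\ge2.\tag{7}$$

To build piece $i$, let $\Gamma$ be the union of the current sets $H_k$, and let $\Gamma'$ be the union of those with $|k-j_i|\ge2$. Suppose that the starting point is outside $\Gamma'$, as it is for $i=1$ by (7). By Lemma 1(a), it can be steered arbitrarily quickly, avoiding $\Gamma'$, to every point of some nonempty open set. By Lemma 1(c), choose that point so that the rest of the piece misses $\Gamma$. Then (7) is preserved. The endpoint belongs to $H_{j_i}$ only, so it is a valid starting point for the next piece.

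Take the preliminary moves so short that their total duration on each road is below $\bar\sigma$ and, by Gronwall's inequality, the road stays within $\delta/4$ of $\chi$ on $[0,T]$. The final sets $H_k$ are wires. Write $H_{\ge j}=\bigcup_{k\ge j}H_k$.

*Step 3: layers.* We construct nested sets so that every point of $\mathcal Q$ can reach an entrance without crossing many of them. Call an open set $\Omega$ *$(j,\sigma')$-good* if it contains $H_{\ge j}$ and

$$\ell_\Omega(a,E_k\cup X)<\sigma'\qquad\text{for all }a\in\Omega,\quad j\le k\le N.$$

For $j>N$, every open set is good. Two operations are available on a $(j,\sigma')$-good set $\Omega$.

(i) *If a wire $\Gamma$ misses $H_{\ge j}$, then $\Omega\setminus\Gamma$ is $(j,\sigma')$-good.* This is Lemma 1(e), since a target in $X$ can first be moved off $\Gamma$.

(ii) *There is a $(j,2\sigma')$-good set $\Omega'\Subset\Omega$.* For $j>N$, take $\Omega'=\emptyset$. Otherwise, Lemma 1(e) and compactness give an open $O\Subset\Omega$ containing $H_{\ge j}$ such that $\ell_O(a,E_k\cup X)<\sigma'$ for $a\in H_{\ge j}$ and $k\ge j$. Put

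$$E=(E_j\cup\dots\cup E_N\cup X)\cap O,\qquad\Omega'=\{a\in O:\ell_O(a,E)<\sigma'\}.$$

The set $\Omega'$ is open. It contains $H_{\ge j}$ and, by Lemma 1(a), $X\cap O$. Hence it contains $E$.

Suppose that $b\in E$ and $\ell_O(a,b)<\sigma'$. Apply Lemma 1(d) in $O$, with the open subset $\Omega'$. By Lemma 1(b), every point $c$ of the connecting trajectory has $\ell_O(c,b)<\sigma'$, and so lies in $\Omega'$. Therefore $\ell_{\Omega'}(a,b)<\sigma'$.

In particular, every $a\in\Omega'$ has such a target $b\in E$. Either $b\in X$, or $b\in H_{\ge j}$ and a second application gives $\ell_{\Omega'}(b,E_k\cup X)<\sigma'$ for every $k\ge j$. This proves (ii).

Now set $\Omega_{-1}=\Omega_0=\Omega_1=\mathbb R^n$, which is $(0,\sigma)$-good by (6). For $j=0,\dots,N$ in turn, we construct a $(j+2,2^{j+2}\sigma)$-good set $\Omega_{j+2}\Subset\Omega_{j+1}$.

By (ii), choose a $(j+2,2^{j+2}\sigma)$-good set $\Omega'\Subset\Omega_{j+1}$, empty if $j+2>N$. The compact set
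$$S_j=(\mathcal Q\cap\overline{\Omega_j})\setminus\Omega_{j+1}$$
lies in the open set $G=\Omega_{j-1}\setminus\overline{\Omega'}$. By Lemma 1(a) and compactness, there is a finite $P\subset G$ such that every point of $S_j$ can reach $P$ inside $G$ in time less than $\sigma$.

Both $P$ and $E_j$ miss $H_{\ge j+2}$, and targets in $X$ can be moved off it. By the goodness of $\Omega_{j-1}$ and Lemma 1(e), each point of $P$ can reach $E_j\cup X$ inside $\Omega_{j-1}\setminus H_{\ge j+2}$ in time less than $2^N\sigma$. Choose one such trajectory for each point, let $\Gamma_j$ be their union, and put

$$\Omega_{j+2}=\Omega'\setminus(\Gamma_j\cup H_j).$$

This set is good by (i) and (7).

At the end, $\Omega_{N+1}=\emptyset$ and $H_k\subset\Omega_k\setminus\Omega_{k+2}$. Moreover, each point of $S_j$ can reach $E_j\cup X$ inside $\Omega_{j-1}\setminus\Omega_{j+2}$ in time less than $\bar\sigma$. The endpoint is in $E_j$, because $X$ is too far away.

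*Step 4: the function.* For $1\le j\le N$, choose a continuous $\tau_j:\mathbb R^n\to[0,1]$ equal to one on $\overline{\Omega_j}$ and zero outside $\Omega_{j-1}$. Put $\tau=\sum_j\tau_j$. For $j\ge0$, we have $\tau\ge j$ on $\Omega_j$ and $\tau\le j$ outside it. In particular, $\tau\in[k,k+2]$ on $H_k$.

Let $q,\bar\gamma,s$ be as in the statement, with $q\in\Omega_j\setminus\Omega_{j+1}$. Then $s(0)\in[j,j+1]$. Steer $q$ to some $b\in E_j$ as in Step 3. Choose $\chi$ in the net within $\delta/4$ of the trajectory from $b$ driven by the input of $\bar\gamma$. The sequence

$$j_1=j,\qquad j_i=\lfloor s(t_{i-1})\rfloor\quad(i\ge2)$$

is an itinerary. Continue from $b$ along the corresponding road, and let $\gamma$ be the whole motion up to time $T$. By (5),

$$|\gamma-\bar\gamma|\le\delta/4+\delta/4+L\bar\sigma e^{LT}+L\bar\sigma\le\delta.$$

Before $b$ is reached, $\tau\circ\gamma$ and $s$ both lie in $[j-1,j+2]$. On piece $i$, the time lies in $[t_{i-1},t_i+2\bar\sigma]$, so $s$ is within two of $s(t_{i-1})\in[j_i,j_i+1]$, while $\tau\circ\gamma\in[j_i,j_i+2]$. Hence $|\tau\circ\gamma-s|\le4$ throughout. ∎

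### C. Invariant Tube Design

A tracker can have a very irregular shape. A *tube about $h$* is a set

$$\mathcal T=\{(q,h(q)+t\xi):\ |\xi|=1,\ 0\le t\le r(q,\xi)\},$$

where $r$ is positive, continuous and bounded. Its *radius* is $\sup r$. The next lemma combines the error feedback of tube MPC [16] with an inf-convolution, in the spirit of [17].

**Lemma 2.** *Let $h$ be continuous and proper, and let $R$ be an $\varepsilon$-tracker about $h$ for $\mathcal M(D,Z)$. Suppose that a matrix $F$, numbers $\lambda>0$ and $\rho>\varepsilon$, and compact sets $D',Z'$ satisfy*

$$\langle e,(A+F)e\rangle\le-\lambda|e|^2\ \ \forall e,\qquad D'+\rho F\mathbb B\subset D,\qquad Z'+\rho\mathbb B\subset Z.$$

*Then, for some $\mu>0$, a tube about $h$ of radius less than $2\rho$ is invariant for $\mathcal M(D'+\mu\mathbb B,Z'+\mu\mathbb B)$.*

*Proof.* Fix $\varepsilon<\varepsilon_1<\rho_1<\rho$ and put $\alpha=\rho_1-\varepsilon_1$. Choose $\mu,\kappa>0$ with

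$$\mu+\kappa L\le\lambda\alpha/4,\qquad\mu<\rho-\rho_1.\tag{8}$$

The *candidates* for $q$ are $(q,h(q))$ and all $(q',\zeta)\in R$ with $\zeta\in Z$. With $\psi(s)=\kappa\log(1+s/s_0)$, define

$$V(q,z)=\inf_{\text{candidates }(q',\zeta)}\big[\,|z-\zeta|+\psi(|q-q'|)\,\big].$$

We call the bracket the *cost* of the candidate. The function $V$ is continuous, because $\psi$ is Lipschitz, and $V(q,z)\le|z-h(q)|$.

Candidates of the second kind have $q'$ in the compact set $h^{-1}(Z+\varepsilon\mathbb B)$. We can therefore take $s_0>0$ so small that every candidate satisfies

$$\psi(|q-q'|)\le2\rho\quad\Longrightarrow\quad|\zeta-h(q)|\le\varepsilon_1.\tag{9}$$

Set $\mathcal T=\{V\le\rho_1\}$.

*Shape.* Suppose that $V(q,h(q)+t\xi)\le\rho_1$ with $|\xi|=1$. Only candidates of cost at most $2\rho$ matter. For these, $a=\zeta-h(q)$ has $|a|\le\varepsilon_1$, so $t\le\rho_1+\varepsilon_1$. If $\varepsilon_1\le t'<t$, then

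$$|t\xi-a|-|t'\xi-a|=\frac{(t-t')(t+t'-2\langle\xi,a\rangle)}{|t\xi-a|+|t'\xi-a|}\ge\frac{(t-t')^2}{4t}.$$

Hence $V(q,h(q)+t'\xi)<\rho_1$. The same holds for $t'\le\varepsilon_1$, since there $V\le t'$.

Each ray thus meets $\{V=\rho_1\}$ at exactly one distance $r(q,\xi)\in[\rho_1,\rho_1+\varepsilon_1]$, and meets $\mathcal T$ in $[0,r(q,\xi)]$. Uniqueness, boundedness and the continuity of $V$ make $r$ continuous.

*Invariance.* Let $(q,z(0))\in\mathcal T$, and consider a plan

$$\dot z=Az+d+d_1,\qquad d\in D',\quad|d_1|\le\mu,\quad z\in Z'+\mu\mathbb B.$$

By concatenation, we may assume that it lasts at most $1/\lambda$. Fix $c\in(\rho_1,\rho-\mu)$ and a candidate $(q',\zeta_0)$ of cost at most $c$. Solve $\dot e=(A+F)e+d_1$ with $e(0)=z(0)-\zeta_0$. Then

$$|e(t)|\le e^{-\lambda t}|e(0)|+(1-e^{-\lambda t})\mu/\lambda\le\max\{|e(0)|,\alpha/4\}\le c.$$

The curve $\zeta=z-e$ satisfies $\dot\zeta-A\zeta=d-Fe\in D$ and stays in $Z$. Hence some trajectory $\gamma'$ from $q'$ has $(\gamma',\zeta)\in R$. Let $\gamma$ be the trajectory from $q$ with the same input. Gronwall's inequality gives

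$$\psi(|\gamma(t)-\gamma'(t)|)\le\psi(|q-q'|)+\kappa Lt\le2\rho.$$

If $|e(0)|\ge\alpha/2$, use the candidate $(\gamma'(t),\zeta(t))$. Since $1-e^{-\lambda t}\ge\lambda t/2$, (8) gives

$$V(\gamma(t),z(t))\le c-\lambda t\alpha/4+(\mu+\kappa L)t\le c.$$

If $|e(0)|<\alpha/2$, then (9) gives

$$V(\gamma(t),z(t))\le|z(t)-h(\gamma(t))|\le\alpha/2+\varepsilon_1<c.$$

Letting $c\downarrow\rho_1$ and using (F2) yields a trajectory with $(\gamma,z)\in\mathcal T$. ∎

### D. Tube Refinement

**Lemma 3.** *Let $h$ be continuous and proper. Let $\mathcal T$ be a tube about $h$ of radius $\bar r$, invariant for $\mathcal M(D+\mu\mathbb B,Z+\mu\mathbb B)$, where $\mu>0$. For every $\varepsilon>0$, there are a continuous $h'$ with $|h'-h|\le\bar r$ and an $\varepsilon$-tracker about $h'$ for $\mathcal M(D,Z)$.*

*Proof. Step 1: following a known plan.* We first show that, for any $T,\eta>0$, there is a continuous $h'$ with graph in $\mathcal T$ and the following property:

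> **(P)** For every $q$ and every plan $z$ of $\mathcal M(D+\mu\mathbb B,Z+\mu\mathbb B)$ on $[0,T]$ from $h'(q)$, some trajectory $\gamma$ from $q$ satisfies $|h'\circ\gamma-z|\le\eta$.

Let $\mathcal C=[-\bar r,\bar r]^p$ and $\mathcal Q=h^{-1}(Z+(\mu+\bar r)\mathbb B)$. Define the continuous map

$$\Phi(q,s)=h(q)+\min\{|s|,r(q,s/|s|)\}\frac s{|s|},\qquad\Phi(q,0)=h(q).$$

Choose $\delta\in(0,1)$ so that, on $(\mathcal Q+\mathbb B)\times\mathcal C$, changing both arguments by at most $\delta$ changes $\Phi$ by at most $\eta/3$.

Consider all pairs $(\bar\gamma,z)$ of a trajectory and a plan of the enlarged model on $[0,T]$ that remain in $\mathcal T$. Each $\bar\gamma$ stays in the compact set $\mathcal Q$. The maps $\bar\gamma$, $z$ and $s=z-h\circ\bar\gamma$ form equicontinuous families, and $\Phi(\bar\gamma,s)=z$.

Choose $t_0\in(0,T)$ so that, on $[0,t_0]$, each $\bar\gamma$ and $s$ moves by at most $\delta$ and each $z$ by at most $\eta/3$. Let $\mathcal S$ consist of all maps

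$$s_c(t)=s(t)+\max\{0,1-t/t_0\}\,(c-s(t)),\qquad c\in\mathcal C.$$

This family is equicontinuous and takes values in $\mathcal C$. Take $\tau$ from Proposition 1 and put

$$h'(q)=\Phi(q,\tau(q)).$$

Given $q$ and $z$ as in (P), invariance of $\mathcal T$ supplies $\bar\gamma$. Put $c=\tau(q)$. For $t\ge t_0$, we have $\Phi(\bar\gamma,s_c)=z$. For $t\le t_0$, the point $s_c(t)$ is within $\delta$ of the segment from $s(0)$ to $c$, on which $\Phi(q,\cdot)$ equals $z(0)$. Hence $|\Phi(\bar\gamma,s_c)-z|\le2\eta/3$ throughout. Since $s_c(0)=\tau(q)$, Proposition 1 gives $\gamma$ with $|h'\circ\gamma-\Phi(\bar\gamma,s_c)|\le\eta/3$. This proves (P).

*Step 2: following an unknown plan.* We use the extremal aiming rule of Krasovskii and Subbotin [18]. Decrease $\varepsilon$ so that $\varepsilon\le\mu$ and $\|A\|\varepsilon\le\mu/2$. Let $\beta$ bound $|Az+d|$ for $z\in Z+\mu\mathbb B$ and $d\in D+\mu\mathbb B$. Choose $T$ with $\beta T\le\varepsilon/16$ and $8\beta^2T<\mu\varepsilon$.

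The convex function $a\mapsto a^2-\mu Ta+4\beta^2T^2$ is less than $\varepsilon^2/4$ at both ends of $[0,\varepsilon/2]$. Choose $\eta\in(0,\varepsilon/4)$ so that it is at most $(\varepsilon/2-\eta)^2$ on this interval, and take $h'$ from Step 1.

Suppose that $z_0\in Z$ and that $e_0=z_0-h'(q)$ has $|e_0|\le\varepsilon/2$. Let $d^*$ maximize $\langle e_0,\cdot\rangle$ over $D+\mu\mathbb B$, and solve

$$\dot z^*=Az^*+d^*,\qquad z^*(0)=h'(q).$$

This solution remains in $Z+\mu\mathbb B$ on $[0,T]$. Let the plant follow the trajectory $\gamma$ that (P) provides for $z^*$.

For any plan $z$ of $\mathcal M(D,Z)$ from $z_0$, the difference $e=z-z^*$ satisfies $|\dot e|\le2\beta$. Thus $|e|\le5\varepsilon/8$ up to time $T$, and

$$\langle e_0,\dot e\rangle\le(\|A\|\varepsilon-\mu)|e_0|\le-\mu|e_0|/2.$$

If the plan lasts until $T$, it follows that

$$|e(T)|^2\le|e_0|^2-\mu T|e_0|+4\beta^2T^2\le(\varepsilon/2-\eta)^2.$$

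The error $|z-h'\circ\gamma|$ is therefore at most $\varepsilon$ during the period and at most $\varepsilon/2$ at its end. Repeating the rule with period $T$ defines a causal controller, and Remark 1 gives the tracker. ∎

### E. Exact Linearization

The above lemmas can now be combined to solve Problem 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<\rho$. Let $W,Z,W',Z'$ be nonempty compact sets with*

$$W'+\rho K\mathbb B\subset W,\qquad Z'+\rho\mathbb B\subset Z.\tag{10}$$

*(a) If there is an $\varepsilon$-tracker about $h_0$ for $\mathcal M(BW,Z)$, then $\mathcal M(BW',Z')$ has a linearizing output $h$ with $|h-h_0|\le2\rho$.*

*(b) If $\mathcal M(BW,Z)$ has a linearizing output $h$ with $|h-h_0|\le\varepsilon$, then there is a $2\varepsilon$-tracker about $h_0$ for $\mathcal M(BW',Z')$.*

*Proof.* (a) Write $\mathcal M_\nu=\mathcal M(BW'+\nu\mathbb B,Z'+\nu\mathbb B)$. Lemma 2 with $F=BK$ gives a tube about $h_0$, of radius $\bar r_0<2\rho$, that is invariant for $\mathcal M_{\mu_0}$ with some $\mu_0>0$. Fix numbers

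$$\mu_0>\nu_1>\mu_1>\nu_2>\mu_2>\dots>\mu_0/2,$$

and then $\varepsilon_k>0$ such that

$$2\varepsilon_k(1+\|A\|)\le\nu_k-\mu_k,\qquad4\sum_{k\ge1}\varepsilon_k\le2\rho-\bar r_0.$$

Given a tube about $h_{k-1}$ that is invariant for $\mathcal M_{\mu_{k-1}}$, Lemma 3 gives $h_k$ and an $\varepsilon_k$-tracker about it for $\mathcal M_{\nu_k}$. Apply Lemma 2 with $F=-A-I$, and with $2\varepsilon_k$ in place of $\rho$. This gives a tube about $h_k$, of radius less than $4\varepsilon_k$, that is invariant for $\mathcal M_{\mu_k}$. The construction therefore continues for all $k$, with

$$|h_1-h_0|\le\bar r_0,\qquad|h_{k+1}-h_k|\le4\varepsilon_k\quad(k\ge1).$$

Hence $h_k$ converges uniformly to a continuous $h$ with $|h-h_0|\le2\rho$.

Let $z$ be a plan of $\mathcal M(BW',Z')$ from $h(q)$. For large $k$, the translate $z_k=z+h_k(q)-h(q)$ is a plan of $\mathcal M_{\mu_0/2}$ from $h_k(q)$. The $k$-th tracker gives a trajectory $\gamma_k$ from $q$ with $|h_k\circ\gamma_k-z_k|\le\varepsilon_k$. By (F2), a subsequence converges to a trajectory $\gamma$, and $h\circ\gamma=z$.

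(b) The set $R=\{(q,z):|z-h(q)|\le\varepsilon\}$ contains the graph of $h_0$, and $|z-h_0(q)|\le2\varepsilon$ on it. Given a plan $z$ of $\mathcal M(BW',Z')$ with $(q,z(0))\in R$, put

$$e(t)=e^{(A+BK)t}\big(z(0)-h(q)\big).$$

Then $|e|\le\varepsilon$, and by (10), $z-e$ is a plan of $\mathcal M(BW,Z)$ from $h(q)$. A trajectory realizing it keeps $(\gamma,z)$ in $R$. ∎

**Remark 3.** For integrators ($A=0$, $B=I$), one may take $K=-\lambda I$ with $\lambda$ arbitrarily small. The loss in the virtual input set is then arbitrarily small, with no effect on the offset bound.

## IV. APPLICATION RESULTS

### A. Full-State Outputs for Nonholonomic Vehicles

**Theorem 2.** *Let Assumption 1 hold with $h_0(q)=q$, $g_0=0$ and $0\in\operatorname{int}\mathcal U$. Suppose that brackets of length at most $s$ span $\mathbb R^n$ everywhere. For every compact $Z$, there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the model*

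$$\dot z=w,\qquad|w|\le\hat r=c\,\varepsilon^{s-1},\qquad z\in Z\subset\mathbb R^n\tag{11}$$

*has a linearizing output with $|h(q)-q|\le\varepsilon$.*

*For the car (2), $s=3$. If $Z\subset\{|z_4|\le\bar\varphi-\varepsilon\}$, the constants depend only on $l,\bar v,\bar\omega,\bar\varphi$, and every trajectory realizing a plan respects the steering stop.*

*Proof.* The ball-box estimate [19] gives $C\ge1$ such that each state in $Z+\mathbb B$ can reach any state at a sufficiently small distance $\delta$ in time at most $C\delta^{1/s}$. Let $L\ge1$ bound the speed on $Z+2\mathbb B$. For small $\varepsilon$, put

$$T=\frac{\varepsilon}{9L},\qquad2\hat r=\frac{T^{s-1}}{C^s}\le L,\qquad\rho=\frac\varepsilon2.$$

Consider a plan with $|w|\le2\hat r$ in $Z+\rho\mathbb B$, starting at the plant's state. Let the plant rest on $[0,T]$. On $[kT,(k+1)T]$, $k\ge1$, steer it from $z((k-1)T)$ to $z(kT)$ and then let it rest. This is possible because $C(2\hat rT)^{1/s}=T$.

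The rule is causal, and its error is at most $LT+4\hat rT\le\varepsilon/3$. Apply Theorem 1(a) with $K=-(\hat r/\rho)I$.

For the car, the constants are needed only on the slab $|\varphi|\le\bar\varphi$. They are uniform there because (2) is invariant under translations of $x,y$ and is periodic in $\theta$. Finally, $|\varphi-z_4|\le\varepsilon$ along any trajectory realizing a plan. ∎

### B. Feedback Linearized Model Predictive Control

For the car, take a polytope $Z\subset\{|z_4|\le\bar\varphi-\varepsilon\}$, the output $h$ of Theorem 2, and a polytope $W\subset\hat r\mathbb B$. Let the reference samples $q_r(k)\in Z$ satisfy

$$w_r(k)=\frac{q_r(k+1)-q_r(k)}{T_s}\in W.$$

The reference may stop, reverse or move sideways. At time $kT_s$, solve the quadratic program

$$\begin{aligned}\min_{w_0,\dots,w_{N-1}}\ &\sum_{i=0}^{N-1}\Big(|z_{i+1}-q_r(k+i+1)|^2+|w_i-w_r(k+i)|^2\Big)\\ \text{s.t. }\ &z_0=h(q(kT_s)),\quad z_{i+1}=z_i+T_sw_i,\\ &w_i\in W,\quad z_i\in Z,\quad z_N=q_r(k+N).\end{aligned}\tag{12}$$

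Over the next period, apply an input that realizes the plan $z_0+tw_0^*$, where $w_0^*$ is the first optimal move.

**Corollary 1.** *If (12) is feasible at $k=0$, it is feasible for all $k$. The input bounds and the steering stop hold at all times, and*
$$\limsup_{k\to\infty}|q(kT_s)-q_r(k)|\le\varepsilon.$$

*Proof.* The plan stays in $Z$ by convexity, so Theorem 2 realizes it exactly and within the constraints. As usual [20], shifting the optimizer and appending $w_r(k+N)$ gives a feasible point at time $k+1$. The optimal cost decreases by at least $|h(q((k+1)T_s))-q_r(k+1)|^2$. These errors therefore tend to zero, and $|h(q)-q|\le\varepsilon$ gives the claim. ∎

### C. Plants with a Controllable Linear Approximation

**Theorem 3.** *Let (1) be smooth, with $n\ge3$, $g_0(0)=0$, and $\mathcal U$ compact and convex with $0\in\operatorname{int}\mathcal U$. Suppose that its linear approximation $(A,B)$ at the origin is controllable. There is $C$ such that, for every sufficiently small $\delta>0$, the model*

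$$\dot z=Az+Bw,\qquad|z|\le\delta,\quad|w|\le\delta$$

*has a linearizing output with $|h(q)-q|\le C\delta^2$.*

*Proof.* Controllability gives the rank condition on a ball around the origin. Identify that ball with $\mathbb R^n$ by a diffeomorphism equal to the identity near the origin. Choose linear coordinates in which Assumption 2 holds, which affects only the constants.

For plans with $|z|,|w|\le2\delta$, apply $u=w+Ke$, where $e=q-z$ and $e(0)=0$. For small $\delta$, as long as $|e|\le\delta$, this input lies in $\mathcal U$ and Taylor's formula gives

$$|\dot e-(A+BK)e|\le C_1\delta^2.$$

Hence $|e|\le C_1\delta^2/\lambda<\delta$ throughout. Take $\rho=2C_1\delta^2/\lambda$. For small $\delta$, (10) holds between the balls of radii $\delta$ and $2\delta$, so Theorem 1(a) applies. ∎

**Remark 4.** Theorem 3 needs no involutivity condition. It is consistent with [6] because $h$ need not be injective, and because plant trajectories under arbitrary inputs need not map to plans.

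### D. Sharpness

**Proposition 2.**

*(a) Let $h$ be a linearizing output for $\dot z=w$, $w\in W$, $z\in Z$, with $0\in\operatorname{int}W$ and $p>m$. Then $h$ is differentiable at no point of $h^{-1}(\operatorname{int}Z)$.*

*(b) For the car, let $Z$ contain the segment from $0$ to $(0,1,0,0)$. There is $C$ such that, for small $\varepsilon$, a linearizing output for $\dot z=w$, $|w|\le\hat r$, $z\in Z$ with $|h(q)-q|\le\varepsilon$ can exist only if $\hat r\le C\varepsilon^2$.*

*(c) Theorem 1(a) is false for $n=2$.*

*Proof.* (a) Suppose that $h$ is differentiable at such a point $q$. For $w\in W$, realize $h(q)+tw$ for a short time by a trajectory $\gamma$. As $t\downarrow0$, the quotient $(\gamma(t)-q)/t$ has a limit point in $f(q,\mathcal U)$. Hence $W\subset Dh(q)f(q,\mathcal U)$. The latter set has dimension at most $m<p$, a contradiction.

(b) By Brouwer's theorem, $h(q)=0$ for some $q$. From $q$, realize the plan $(0,\hat rt,0,0)$ on $[0,1/\hat r]$. Then $|x|,|\theta|,|\varphi|\le\varepsilon$, while $y$ increases by at least $1-2\varepsilon$. Put

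$$b=\frac{\tan\varphi}{l\cos^3\theta},\qquad Y=y-x\tan\theta+\frac{x^2b}2.$$

From (2), $\dot y=\dot x\tan\theta$ and $\frac{d}{dt}\tan\theta=b\dot x$. Therefore $\dot Y=x^2\dot b/2$. The input bounds give $|\dot b|\le C$, and $Y-y=O(\varepsilon^2)$. For small $\varepsilon$, $Y$ thus increases by at least $1/2$ and by at most $C\varepsilon^2/(2\hat r)$.

(c) Take $\dot q=u\in[-1,1]^2$ and $h_0(q)=(q,0)\in\mathbb R^3$, with

$$A=\operatorname{diag}(0,0,-1),\quad B=I,\quad W=[-1,1]^3,\quad Z=[-9,9]^3.$$

The input $u=(w_1,w_2)$ tracks within $\varepsilon=1$. Assumption 2 and (10) hold with

$$K=\operatorname{diag}(-\tfrac14,-\tfrac14,0),\quad\rho=2,\quad W'=[-\tfrac12,\tfrac12]^3,\quad Z'=[-7,7]^3.$$

Suppose that the conclusion holds. Then $|h(0)|\le4$, and plans from $h(0)$ reach every point of the cube $(-\frac14,\frac14)^3$. Every segment in this cube, traversed slowly, is a plan.

A triod is a union of three arcs that meet only at a common endpoint. The cube contains uncountably many disjoint triods with straight legs. Realize the three legs of each from one preimage of its center. The resulting trajectories are injective and meet only at their initial point. We obtain uncountably many disjoint triods in the plane, which is impossible by Moore's theorem [21]. ∎

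## V. CONCLUSIONS

For accessible control-affine plants with at least three states and compact convex input sets, approximate causal tracking of a stabilizable constrained linear model has been shown to be equivalent to exact linearization by a continuous output. The equivalence holds up to a factor of two in the error and a tightening of the model's constraints. For the car, the restriction to two linearized coordinates is therefore a consequence of differentiability. A continuous output can predict all four states up to any prescribed offset, with a fixed ball of virtual inputs whose radius has the optimal order.

The proof gives no modulus of continuity for the output, and the realizing inputs are only known to be measurable. Numerical construction, sensitivity to measurement noise and unbounded workspaces are not addressed here.
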